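# Exponential Cost Duality for Robust Average Cost MDPs Needs a Random Risk Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask in what sense a robust average cost Markov decision process (MDP) with Kullback–Leibler (KL) uncertainty is dual to an exponential cost MDP. For a single MDP, the two values can differ by almost the whole range of the cost. We therefore consider $N$ copies of an MDP that share one KL ball of radius $NR$. Under a mixing condition on the nominal kernel, we show that the optimal robust average cost converges to the value of an exponential cost MDP whose risk parameter follows an exogenous Markov chain, optimized over that chain. The error is $\mathcal O(\log N/N)$, and this order is tight. A constant risk parameter suffices for policy evaluation, so the usual duality becomes exact there. For policy optimization, a constant parameter can again be off by almost the whole range of the cost, and on a four-state MDP a random parameter strictly beats every deterministic schedule. Finally, the limiting value is NP-hard to approximate within any constant factor.

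## 1 Introduction

A robust MDP [14, 17] guards against model mismatch by optimizing the worst-case cost over a set of transition kernels. Sun, He, Miao and Zou [23] analyzed policy mirror descent for the average cost version of this problem, with a divergence ball of radius $R$ at each state-action pair. Their experiments use KL balls.

When reviewing related work, they describe the exponential cost MDP as the dual of the KL case. None of their theorems depends on this remark. It would be useful if it held, since the robust problem would reduce to a search over one risk parameter. However, a single parameter prices the *time average* of the divergence, whereas the adversary in [23] faces a constraint at *every step* and loses any budget that it does not spend.

What, then, is the exact relation between the two problems? One expects the difference to disappear in a large system, where the adversary can move its budget between components instead of between time steps. We show that this is right for a fixed policy and wrong for an optimized one. A controller can make the components take their risks at the same time, and it can gain further by making those times unpredictable. We prove that these are the only corrections needed.

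### 1.1 Main Contributions

**We prove an exact duality.** We let the risk parameter be driven by a finite Markov chain that is independent of the MDP, which we call a clock. The supremum over $N$ of the optimal robust cost equals the infimum over clocks of the corresponding exponential cost (Theorem 4.5). Consequently, a near-optimal robust policy only needs each copy to see its own state and the clock. The size of the clock does not depend on $N$.

**We identify what the ordinary exponential cost computes.** It is the limiting robust cost when every copy follows the same stationary deterministic policy (Corollary 4.6). For costs in $[0,1]$, this can be close to $1$ for all such policies while the robust optimum is close to $0$ (Theorem 4.7).

**We show that the duality cannot be simplified.** Random clocks are necessary, and the rate $\log N/N$ is tight (Theorem 4.8). Unless $\mathrm P=\mathrm{NP}$, no dual computable in polynomial time is correct even up to a constant factor (Theorem 4.9). All three statements hold for every radius $R>0$.

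### 1.2 Related Works

**Robust average cost MDPs.** Value-based methods appear in [24], policy-based methods in [23, 25], and recent sample complexity results covering KL balls in [16, 20]. The standard dual of a KL ball has a separate multiplier at each state-action pair [14, 17]. For our product MDP this means $(SA)^N$ multipliers.

**Exponential cost MDPs.** This criterion goes back to [12]. It is equivalent to a game in which the adversary pays a KL penalty [1, 9, 18], and hence to a constraint on the total divergence [10, 19]. That such a constraint differs from a rectangular one is well known [8, 10], and nested and static risk measures are compared in [13]. Proposition 2.1 is only an average cost illustration of this fact. Deterministic time-varying risk parameters arise from discounting [4]. We know of no earlier result that recovers the rectangular value from risk parameters that are independent of the state.

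**Weakly coupled MDPs.** Relaxing a per-step budget to an average budget is Whittle's idea [26]. For restless bandits its error is $\mathcal O(1/\sqrt N)$ under unichain and aperiodicity conditions [11], and Corollary 4.6 is an analogue of that result for the adversary. Those works have a single optimizer. With an opposing controller, we show that the relaxation fails and we find its replacement. Common randomization is also used in mean-field control [3]. Our proofs use the representation of concave value functions by sets of vectors from partially observable MDPs and games [15, 22], together with the method of types [5]. The gain from synchronization resembles that in joint replenishment [2].

## 2 Preliminaries and Problem Formulation

We fix notation for the two criteria and then define the product MDP.

### 2.1 Robust Average Cost MDPs

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces of sizes $S$ and $A$. Let $r:\mathcal S\times\mathcal A\to[0,1]$ be the cost, $P_0$ the nominal kernel, and $p_0$ the smallest positive entry of $P_0$. For $R>0$, the uncertainty set is
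$$\mathcal P=\{P:\ \mathrm{KL}(P(\cdot|s,a)\,\|\,P_0(\cdot|s,a))\le R\ \text{ for all } s,a\}.$$
The robust average cost of a stationary policy $\pi$ and its optimal value are
$$g^\pi=\sup_{P\in\mathcal P}\lim_{T\to\infty}\frac1T\,\mathbb E_{P,\pi}\sum_{t<T}r(s_t,a_t),\qquad g^*=\inf_\pi g^\pi .$$
All our bounds hold for every initial state, so we omit it. Write $\mathrm{sp}(h)=\max h-\min h$, and let
$$\mathcal BV(s)=\min_a\Big\{r(s,a)+\max_{P\in\mathcal P}\sum_{s'}P(s'|s,a)V(s')\Big\}.$$
This operator is monotone and commutes with adding constants. Telescoping along a trajectory gives
$$\mathcal BV\le V+c\ \Rightarrow\ g^*\le c,\qquad\quad \mathcal BV\ge V+c\ \Rightarrow\ g^*\ge c. \tag{1}$$
The first implication uses the greedy policy. The second uses the kernel attaining the inner maximum, which forces cost at least $c$ even on history-dependent policies. Neither requires ergodicity.

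### 2.2 Exponential Cost MDPs

For a deterministic policy $\pi$, let $P_0^\pi$ and $r^\pi$ be its nominal transition matrix and cost vector. Let $\Lambda^\pi(\beta)$ be the logarithm of the spectral radius of $\mathrm{diag}(e^{\beta r^\pi})P_0^\pi$. When $P_0^\pi$ is ergodic, this is the exponential cost $\lim_T\frac1T\log\mathbb E\exp(\beta\sum_{t<T}r^\pi(s_t))$. The candidate dual values are
$$J^\pi=\inf_{\beta>0}\frac{R+\Lambda^\pi(\beta)}{\beta},\qquad J^*=\min_\pi J^\pi .$$

For ergodic $P_0^\pi$, the Donsker–Varadhan formula [1, 6] states that
$$\Lambda^\pi(\beta)=\max_{(\mu,P):\,\mu P=\mu}\{\beta\langle\mu,r^\pi\rangle-I(\mu,P)\},\qquad I(\mu,P)=\sum_s\mu(s)\,\mathrm{KL}(P(\cdot|s)\|P_0^\pi(\cdot|s)).$$
The function $I$ is convex in the flow $\mu(s)P(s'|s)$ and vanishes at the nominal chain. Lagrange duality therefore gives
$$J^\pi=\max\{\langle\mu,r^\pi\rangle:\ \mu P=\mu,\ I(\mu,P)\le R\}. \tag{2}$$
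A spectral radius is at least the geometric mean of the entries along any cycle. Hence, if $P_0^\pi$ has a cycle of length $L$, total cost $D$ and probability at least $e^{-LR}$, then
$$J^\pi\ge D/L. \tag{3}$$

The value $J^*$ can be far from $g^*$, even under the ergodicity assumption of [23].

**Proposition 2.1.** *For every $R\in(0,\log2)$ and $\delta>0$, there is an MDP with one action such that every kernel in $\mathcal P$ is ergodic, $g^*\le\delta$ and $J^*\ge1-\delta$.*

### 2.3 Product MDPs

The $N$-fold product is the robust MDP of Section 2.1 with states $x\in\mathcal S^N$, actions $u\in\mathcal A^N$, radius $NR$, and
$$r_N(x,u)=\frac1N\sum_ir(x_i,u_i),\qquad P_{0,N}(\cdot|x,u)=\bigotimes_iP_0(\cdot|x_i,u_i).$$
The controller sees all copies, and the adversary may correlate their transitions. We write $g_N^*$ for the optimal robust average cost, $\mathcal B_N$ for the Bellman operator, and $\mu_x\in\Delta(\mathcal S)$ for the empirical distribution of $x$. The exponential cost problem decouples across copies, so its dual value stays equal to $J^*$. Our goal is to find $\lim_N g_N^*$.

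**Assumption 2.2.** There are an integer $\tau\ge1$ and $p>0$ such that, for all deterministic policies $\pi_1,\dots,\pi_\tau$, every entry of $P_0^{\pi_1}\cdots P_0^{\pi_\tau}$ is at least $p$. We set $H=\tau/p$.

This holds whenever $P_0$ is positive. With one action, it says that the nominal chain is ergodic. Unlike the assumption in [23], it involves time-varying policies but places no condition on the other kernels in $\mathcal P$.

## 3 Exponential Cost with a Random Risk Parameter

We first define the dual problem and then turn its solutions into robust policies.

### 3.1 Clocks

We work with the temperature $\lambda=1/\beta>0$. For $h\in\mathbb R^{\mathcal S}$, let
$$T_\lambda h(s)=\min_a\Big\{r(s,a)+\lambda R+\lambda\log\sum_{s'}P_0(s'|s,a)e^{h(s')/\lambda}\Big\}. \tag{4}$$
This is the exponential cost Bellman operator plus the fee $\lambda R$. It is monotone and commutes with adding constants.

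**Definition 3.1.** A *clock* $\mathsf C$ consists of a finite set of modes, a stochastic matrix $K$ on the modes, and a temperature $\lambda_m>0$ for each mode $m$. A *certificate of level $c$* is a family of vectors $h_m\in\mathbb R^{\mathcal S}$ such that
$$T_{\lambda_m}\bar h_m\le h_m+c\quad\text{for all }m,\qquad\text{where }\ \bar h_m=\sum_{m'}K(m,m')h_{m'}. \tag{5}$$
The cost $G(\mathsf C)$ is the infimum of the levels of its certificates, and $g_\infty=\inf_{\mathsf C}G(\mathsf C)$.

Inequality (5) is the optimality inequality for a *single* copy whose risk parameter is $1/\lambda_m$ in mode $m$. A clock is *constant* if it has one mode, and *deterministic* if all entries of $K$ are $0$ or $1$. Exponentiating (5) and applying the Collatz–Wielandt formula shows that a constant clock costs $\lambda(R+\min_\pi\Lambda^\pi(1/\lambda))$. Thus the infimum over constant clocks is $J^*$.

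### 3.2 Clocked Policies

A certificate defines a policy for any number of copies.

> **Algorithm 1** Clocked Policy
>
> **Input:** a clock, a certificate $(h_m)$, an initial mode $m_0$
>
> Let $\pi_m(s)$ be an action attaining the minimum in $T_{\lambda_m}\bar h_m(s)$.
>
> **for** $t=0,1,\dots$ **do**
> 1. Each copy $i$ takes action $\pi_{m_t}(x_{t,i})$.
> 2. The adversary, knowing the history and $m_t$, chooses the law of $x_{t+1}$ from its KL ball.
> 3. The next mode $m_{t+1}\sim K(m_t,\cdot)$ is drawn independently of $x_{t+1}$.

**Lemma 3.2.** *Given a certificate of level $c$, Algorithm 1 has average cost at most $c$ for every $N$ and every adversary. Some stationary deterministic policy on $\mathcal S^N$ has the same guarantee. Hence $g_N^*\le g_\infty\le J^*$.*

## 4 Theoretical Results

The converse of Lemma 3.2 rests on a finite-horizon version of the dual. Define
$$\mathcal H_0=\{0\},\qquad\mathcal H_{n+1}=\mathrm{conv}\{T_\lambda h:\lambda>0,\ h\in\mathcal H_n\},\qquad W_n(\mu)=\inf_{h\in\mathcal H_n}\langle\mu,h\rangle .$$
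Assumption 2.2 is in force in the next four lemmas. The first gives a bound that is uniform over temperatures.

**Lemma 4.1.** *Every $h\in\mathcal H_n$ has $\mathrm{sp}(h)\le H$. Hence $|W_n(\mu)-W_n(\mu')|\le\frac H2\|\mu-\mu'\|_1$.*

The second relates $W_n$ to clocks.

**Lemma 4.2.** *For all $\mu$ and $n$, $W_n(\mu)\ge ng_\infty-H$, and $W_n(\mu)/n\to g_\infty$. For every $\epsilon>0$, some clock with at most $\lceil4H/\epsilon\rceil^{S-1}$ modes has a certificate of level $g_\infty+\epsilon$.*

The third identifies $W_n$ as the value of a deterministic game on distributions. For $\nu\in\Delta(\mathcal S\times\mathcal A)$, let
$$\Gamma(\nu)=\Big\{\sum_{s,a}\nu(s,a)P(\cdot|s,a):\ \sum_{s,a}\nu(s,a)\,\mathrm{KL}(P(\cdot|s,a)\|P_0(\cdot|s,a))\le R\Big\}.$$

**Lemma 4.3.** *With $\nu$ ranging over distributions whose state marginal is $\mu$,*
$$W_{n+1}(\mu)=\inf_\nu\Big\{\langle\nu,r\rangle+\max_{\mu'\in\Gamma(\nu)}W_n(\mu')\Big\}.$$

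This lemma explains the randomness. In the game, the controller chooses its continuation after seeing $\mu'$. By the minimax theorem, it can commit in advance to a mixture of continuations, and the mixture weights become the transition probabilities of the clock.

The last lemma shows that the adversary can imitate this game with $N$ copies.

**Lemma 4.4.** *Let $V_n(x)=W_n(\mu_x)$. Then $\mathcal B_NV_n\ge V_{n+1}-\epsilon_N$ for all $n$, where*
$$\epsilon_N=\frac{HS^2A}{N}\Big(\frac12+\frac1R\log\frac{e(N+1)^2}{p_0}\Big).$$

Independent transitions would leave fluctuations of order $1/\sqrt N$ in the empirical distribution. The adversary avoids them by spending $\mathcal O(\log N)$ of its budget on fixing the transition counts.

### 4.1 Strong Duality

**Theorem 4.5.** *Under Assumption 2.2, $g_\infty-\epsilon_N\le g_N^*\le g_\infty$ for every $N$. In particular,*
$$\sup_Ng_N^*=\lim_{N\to\infty}g_N^*=\inf_{\mathsf C}G(\mathsf C).$$
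*For every $\epsilon>0$, there are a clock with at most $\lceil4H/\epsilon\rceil^{S-1}$ modes and a certificate for which Algorithm 1 is $(\epsilon+\epsilon_N)$-optimal for all $N$ simultaneously.*

For policy evaluation, the clock can be taken constant. Let $g_N^\pi$ be the robust average cost when every copy follows the deterministic policy $\pi$.

**Corollary 4.6.** *If $P_0^\pi$ is ergodic, then $J^\pi-\mathcal O(\log N/N)\le g_N^\pi\le J^\pi$. Under Assumption 2.2, it follows that $J^*=\lim_N\min_\pi g_N^\pi$.*

This gives a precise sense in which the remark in [23] is true.

### 4.2 Constant and Deterministic Clocks

For policy optimization, constant clocks can fail completely.

**Theorem 4.7.** *For every $R>0$ and $\delta>0$, there is an MDP with two actions and a positive nominal kernel such that $g_N^*\le\delta$ for all $N$, while $J^*\ge1-\delta$.*

By Corollary 4.6, once $N$ is large, running any deterministic exponential cost optimal policy in each copy has robust cost at least $1-2\delta$, whichever risk parameter is used. In the example, each copy takes one risky step per long cycle. If these steps are spread out in time, the adversary can spoil all of them. If they coincide, it can spoil only a small fraction.

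A periodic clock suffices for that example, but not in general.

**Theorem 4.8.** *For every $R>0$, there is an MDP with four states and two actions that satisfies Assumption 2.2 and has the following properties.*

1. *The value $g_\infty$ is attained by a clock that chooses between two temperatures by independent fair coin flips.*
2. *For some $\delta>0$, every deterministic clock has $G(\mathsf C)\ge g_\infty+\delta$.*
3. *$g_\infty-g_N^*=\Theta(\log N/N)$.*

Finally, deciding when to raise the temperature is a covering problem.

**Theorem 4.9.** *Fix $R>0$ and $C\ge1$. Given an MDP with rational data, two actions and a positive nominal kernel, it is NP-hard to approximate $\lim_Ng_N^*$ within a factor $C$.*

## 5 Conclusion

KL-robust average cost MDPs and exponential cost MDPs are dual in the limit of many copies. Evaluation needs one risk parameter, whereas optimization needs a random process of them. The duality holds at the tight rate $\log N/N$ and yields decentralized near-optimal policies. The constant $H$ can be large, and we do not know whether the duality holds without Assumption 2.2.

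## A Proof of Proposition 2.1

Take states $0,\dots,k+k^2-1$. A state $i<k$ costs $0$ and moves to $i+1$ or to $0$, each with probability $1/2$. A state $i\ge k$ costs $1$ and moves deterministically to $i+1$ modulo $k+k^2$.

Since $R<\log2$, there is $\varphi<1$, depending only on $R$, such that the KL ball keeps both outcomes of a fair coin in $[1-\varphi,\varphi]$. Every kernel in $\mathcal P$ thus has the same support as $P_0$ and is ergodic. Its stationary distribution $\mu$ satisfies $\mu(i+1)\le\varphi\mu(i)$ for $i<k$ and is constant on the states $i\ge k$. Hence $g^*\le k^2\varphi^k$.

The cycle through all states has probability $2^{-k}$, which is at least $e^{-(k+k^2)R}$ for large $k$. By (3), $J^*\ge k/(k+1)$. Taking $k$ large proves the claim. ∎

## B Proof of Lemma 3.2

We use the Gibbs variational formula
$$\lambda\log\mathbb E_{q_0}e^{F/\lambda}=\max_q\{\mathbb E_qF-\lambda\,\mathrm{KL}(q\|q_0)\}. \tag{6}$$
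Fix $x$ and $m$, let $u_i=\pi_m(x_i)$, and let $q$ be any law in the KL ball at $(x,u)$. Apply (6) with $\lambda=\lambda_m$, $q_0=P_{0,N}(\cdot|x,u)$ and $F(x')=\sum_i\bar h_m(x'_i)$. The exponential moment factorizes over the copies. Dividing by $N$ gives
$$r_N(x,u)+\mathbb E_q\langle\mu_{x'},\bar h_m\rangle\le\langle\mu_x,T_{\lambda_m}\bar h_m\rangle\le\langle\mu_x,h_m\rangle+c. \tag{7}$$
In Algorithm 1, the next mode $m'$ is independent of $x'$, so the second term on the left equals $\mathbb E\langle\mu_{x'},h_{m'}\rangle$. Summing over time proves the first claim.

For the second claim, let $V(x)=\min_m\langle\mu_x,h_m\rangle$, and at $x$ play the actions of a minimizing mode $m$. Since $V(x')\le\langle\mu_{x'},\bar h_m\rangle$, (7) gives $r_N(x,u)+\mathbb E_qV\le V(x)+c$, which telescopes in the same way. ∎

## C Proof of Lemma 4.1

If $\pi$ attains the minimum in (4), Jensen's inequality gives
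$$\lambda R+P_0^\pi h\le T_\lambda h\le\lambda R+1+\max h. \tag{8}$$
We claim that for $h\in\mathcal H_n$ and $j\le n$, there are a constant $\kappa$ and a finitely supported random tuple $(\pi_1,\dots,\pi_j,h')$, with $h'\in\mathcal H_{n-j}$, such that
$$\kappa+\mathbb E[P_0^{\pi_1}\cdots P_0^{\pi_j}h']\le h\le\kappa+j+\mathbb E[\max h'].$$
This is trivial for $j=0$. For $j\ge1$, write $h=\sum_iw_iT_{\lambda_i}h_i$ as a convex combination with $h_i\in\mathcal H_{n-1}$. Apply (8) to each term, and then apply the claim for $j-1$ to each $h_i$.

For $n<\tau$, the choice $j=n$ gives $\mathrm{sp}(h)\le n\le H$. For $n\ge\tau$, take $j=\tau$. Assumption 2.2 gives
$$P_0^{\pi_1}\cdots P_0^{\pi_\tau}h'\ge\max h'-(1-p)\,\mathrm{sp}(h').$$
By induction on $n$, $\mathrm{sp}(h)\le\tau+(1-p)H=H$.

All vectors in $\mathcal H_n$ are nonnegative, so $W_n$ is finite. The Lipschitz bound follows from $|\langle\mu-\mu',h\rangle|\le\frac12\mathrm{sp}(h)\|\mu-\mu'\|_1$. ∎

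## D Proof of Lemma 4.2

**From vectors to clocks.** Let $h\in\mathcal H_n$ with $n\ge1$, and set $c=(\max h)/n$. Write $h=\sum_iw_iT_{\lambda_i}h_i$, and expand each $h_i$ in the same way until reaching $\mathcal H_0$. The result is a finite tree.

Make each occurrence of an operator a mode $m$. It has a temperature $\lambda_m$, a height $j_m\in\{1,\dots,n\}$ and an output $f_m\in\mathcal H_{j_m}$. A mode of height greater than $1$ moves to its children with their convex weights. A mode of height $1$ moves to the modes of height $n$ with the weights $w_i$.

Set $h_m=f_m-j_mc$. If $j_m>1$, then (5) holds with equality. If $j_m=1$, then $\bar h_m=h-nc\le0$, so $T_{\lambda_m}\bar h_m\le T_{\lambda_m}0=h_m+c$. Thus $g_\infty\le c$, that is, $\max h\ge ng_\infty$. Lemma 4.1 now gives $W_n\ge ng_\infty-H$.

**From clocks to vectors.** Take a certificate of level $c$ and add a common constant so that all $h_m\ge0$. Let $f^0_m=0$ and $f_m^{n+1}=T_{\lambda_m}\sum_{m'}K(m,m')f^n_{m'}$. By induction, $f_m^n\in\mathcal H_n$ and $f_m^n\le h_m+nc$. Hence $\limsup_nW_n(\mu)/n\le c$. Taking the infimum over certificates and clocks proves that $W_n(\mu)/n\to g_\infty$.

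**Number of modes.** By this limit and Lemma 4.1, there are $n$ and $h\in\mathcal H_n$ with $(\max h)/n\le g_\infty+\epsilon/2$. The first step gives a certificate of level $g_\infty+\epsilon/2$ with all $\mathrm{sp}(h_m)\le H$.

Fix a state $s_0$, and partition $[-H,H]^{S-1}$ into $\lceil4H/\epsilon\rceil^{S-1}$ cubes of side at most $\epsilon/2$. Group the modes by the cube containing $(h_m(s)-h_m(s_0))_{s\ne s_0}$. In each group, keep a mode $\hat m$ with the smallest value at $s_0$. Then $h_{\hat m}\le h_m+\epsilon/2$ for every $m$ in the group. Redirecting each transition to the kept mode of its target group raises the level in (5) by at most $\epsilon/2$. ∎

## E Proof of Lemma 4.3

The set $\Gamma(\nu)$ is convex and compact, and $\mathcal H_n$ is convex. The minimax theorem [21] for the bilinear function $\langle\mu',h\rangle$ gives
$$\max_{\mu'\in\Gamma(\nu)}W_n(\mu')=\inf_{h\in\mathcal H_n}\max_{\mu'\in\Gamma(\nu)}\langle\mu',h\rangle .$$
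The kernel $P_0$ satisfies the constraint defining $\Gamma(\nu)$ strictly. Lagrange duality and (6) give
$$\max_{\mu'\in\Gamma(\nu)}\langle\mu',h\rangle=\inf_{\lambda>0}\Big\{\lambda R+\sum_{s,a}\nu(s,a)\,\lambda\log\sum_{s'}P_0(s'|s,a)e^{h(s')/\lambda}\Big\}.$$
Here the multiplier $0$ is covered by the limit $\lambda\downarrow0$.

Add $\langle\nu,r\rangle$ and take the infimum over $\nu$, which commutes with the infima over $h$ and $\lambda$. The result is $\inf_{h,\lambda}\langle\mu,T_\lambda h\rangle$. This equals $W_{n+1}(\mu)$, since taking a convex hull does not change the infimum of a linear function. ∎

## F Proof of Lemma 4.4

Fix $x$ and $u$. Let $N_{sa}$ count the copies with $(x_i,u_i)=(s,a)$, and let $\nu(s,a)=N_{sa}/N$. By Lemma 4.3, some $\mu'\in\Gamma(\nu)$, generated by a kernel $P$, satisfies
$$r_N(x,u)+W_n(\mu')\ge W_{n+1}(\mu_x). \tag{9}$$

**Rounding.** For each pair with $N_{sa}\ge1$, round the numbers $N_{sa}P(s'|s,a)$ up or down to integers that sum to $N_{sa}$. Call these integers $N_{sa}\hat P(s'|s,a)$. Zero entries remain zero.

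Let $\phi(t)=t\log t$, and let $t$ and $\hat t$ be corresponding entries of $P$ and $\hat P$, so that $|t-\hat t|<1/N_{sa}$. Then
$$\phi(\hat t)-\phi(t)\le(1+\log N_{sa})/N_{sa}.$$
For $\hat t\ge1/N_{sa}$, this follows from $\phi(\hat t)-\phi(t)\le\phi'(\hat t)(\hat t-t)$. For $\hat t=0$, it holds because $-\phi(t)\le t(1-\log t)$, which is increasing on $[0,1]$. Including the cross-entropy term, we obtain
$$N_{sa}\,\mathrm{KL}(\hat P(\cdot|s,a)\|P_0(\cdot|s,a))\le N_{sa}\,\mathrm{KL}(P(\cdot|s,a)\|P_0(\cdot|s,a))+S\log(eN/p_0).$$

**Conditioning.** Let $q_0=P_{0,N}(\cdot|x,u)$. Let $E$ be the event that, for all $s,a,s'$, exactly $N_{sa}\hat P(s'|s,a)$ copies move from $(s,a)$ to $s'$.

By [5, Theorem 11.1.4], $k$ independent draws from a law $Q$ on $\mathcal S$ have a given attainable empirical distribution $\hat Q$ with probability at least $(k+1)^{-S}e^{-k\,\mathrm{KL}(\hat Q\|Q)}$. Applying this to each pair $(s,a)$ shows that $\hat q=q_0(\cdot|E)$ satisfies
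$$\mathrm{KL}(\hat q\|q_0)=-\log q_0(E)\le NR+B_N,\qquad B_N=S^2A\log\frac{e(N+1)^2}{p_0}.$$
On $E$, we have $\|\mu_{x'}-\mu'\|_1\le S^2A/N$.

**Meeting the budget.** Let $q=(1-\theta)\hat q+\theta q_0$ with $\theta=B_N/(NR+B_N)$. By convexity, $\mathrm{KL}(q\|q_0)\le NR$. By Lemma 4.1,
$$\mathbb E_qW_n(\mu_{x'})\ge W_n(\mu')-\frac{HS^2A}{2N}-\theta H\ge W_n(\mu')-\epsilon_N .$$
Since $u$ was arbitrary, this and (9) prove the lemma. ∎

## G Proofs of Theorem 4.5 and Corollary 4.6

**Theorem 4.5.** The upper bound is Lemma 3.2. Iterating Lemma 4.4 and applying Lemma 4.2 gives
$$\mathcal B_N^n0\ge V_n-n\epsilon_N\ge nc,\qquad c=g_\infty-\epsilon_N-H/n .$$
Let $V=\max_{0\le j<n}(\mathcal B_N^j0-jc)$. By monotonicity,
$$\mathcal B_NV\ge c+\max_{1\le j\le n}(\mathcal B_N^j0-jc)\ge c+V,$$
where the last step uses $\mathcal B_N^n0-nc\ge0$. By (1), $g_N^*\ge c$, and we let $n\to\infty$. The statement about Algorithm 1 follows from Lemmas 3.2 and 4.2. ∎

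**Corollary 4.6.** Keep only the actions of $\pi$. The resulting MDP satisfies Assumption 2.2, and its $N$-fold product has value $g_N^\pi$. By Theorem 4.5, it suffices to show that its dual value $g_\infty$ equals $J^\pi$.

Lemma 3.2 gives $g_\infty\le J^\pi$. Let $(\mu,P)$ attain the maximum in (2). Then $\mu\in\Gamma(\mu)$, so Lemma 4.3 gives $W_{n+1}(\mu)\ge J^\pi+W_n(\mu)$. By Lemma 4.2, $g_\infty\ge J^\pi$. ∎

## H Proofs of Theorems 4.7 and 4.9

Both theorems use one construction. Let $E_1,\dots,E_k$ be subsets of $[d]$ with union $[d]$, and let $\mathrm{OPT}$ be the smallest number of them that cover $[d]$. Fix an integer $D\ge1$ and a real $\ell\ge dkR$, and set $L=k+D+1$.

The states are a hub $o$ and the pairs $(i,j)$ with $1\le i<L$ and $j\in[d]\cup\{\mathrm{ok},\mathrm{fail}\}$. The actions are $0$ and $1$.

- At the hub, action $0$ costs $1$ and stays. Action $1$ costs $0$ and moves to $(1,j)$ with $j$ uniform in $[d]$.
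- At $(i,j)$ with $i\le k$ and $j\in E_i$, action $1$ *executes* job $j$. It moves to $(i+1,\mathrm{fail})$ with probability $e^{-\ell}$ and to $(i+1,\mathrm{ok})$ otherwise.
- In all other cases, $(i,j)$ moves to $(i+1,j)$, or to $o$ if $i=L-1$.
- The state $(i,j)$ costs $1$ if $i>k$ and $j\ne\mathrm{ok}$, and costs $0$ otherwise.

A cycle therefore has length $L$, and costs $D$ unless its job is executed successfully.

The nominal kernel $P_0$ mixes this kernel with the uniform distribution, which gets weight $\zeta>0$. We require
$$-\log(1-\zeta)\le R/2,\qquad\zeta\le L^{-1}e^{-2L^2\ell/D}.$$
Let $\tilde T_\lambda$ be the operator (4) for the unmixed kernel. Then
$$\tilde T_\lambda h-\lambda R/2\ \le\ T_\lambda h\ \le\ \tilde T_\lambda h+\lambda\zeta e^{\mathrm{sp}(h)/\lambda}. \tag{10}$$

**Lemma H.1.** *For this MDP,*
$$\frac R4\,\mathrm{OPT}\ \le\ \frac{L\ell}{D}\,g_\infty\ \le\ (2R+2)\,\mathrm{OPT}.$$

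*Proof of the upper bound.* Fix an optimal cover and use the cyclic clock on $0,\dots,L-1$. Set $\lambda_i=D/\ell$ if $i$ indexes a set of the cover, and $\lambda_i=D/(L\ell)$ otherwise. The total fee is $F=R\sum_i\lambda_i\le(\mathrm{OPT}+1)RD/\ell$.

Let $U=\tilde T_{\lambda_0}\cdots\tilde T_{\lambda_{L-1}}$. Let $v(o)=0$, and $v=L$ elsewhere. We bound $Uv$ by fixing actions.

- From the hub, leave at once and execute job $j$ at the first index $i$ of the cover with $j\in E_i$. This returns to the hub after $L$ steps. The execution contributes $\frac D\ell\log(1-e^{-\ell}+e^{-\ell}e^{\ell})$, so $Uv(o)\le F+\frac D\ell\log2$.
- From any other state, always use action $0$. The path is deterministic and is at the hub after $L$ steps, so $Uv\le F+L$ there.

Thus $Uv\le v+Lc$, where $Lc=F+\frac D\ell\log2$. The vectors
$$h_i=\tilde T_{\lambda_i}\cdots\tilde T_{\lambda_{L-1}}v-(L-i)c$$
form a certificate of level $c$ for the unmixed kernel, because $h_0\le v$. Each operator increases the span by at most $1$, so $\mathrm{sp}(h_i)\le2L$. By (10), they form a certificate of level $c+D/(L\ell)$ for $P_0$. This gives the upper bound.

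*Proof of the lower bound.* Take any certificate of level $c$. By (10), it is also a certificate of level $c$ for the unmixed kernel with radius $R/2$, and we work with that problem. Let $m_0$ minimize $h_m(o)$, and normalize so that $h_{m_0}(o)=0$. If action $0$ attains the minimum in (5) at mode $m_0$ and state $o$, then $c\ge1$. This suffices, since $R\cdot\mathrm{OPT}\le\ell$ and $D\le L$. So assume that action $1$ attains it.

Run the clock $m_0,m_1,\dots$, and define
$$\psi_i(m)=\frac R2\,\mathbb E\Big[\sum_{t=i}^{L-1}\lambda_{m_t}\,\Big|\,m_i=m\Big]-(L-i)c,$$
$$X_{ij}=\min\big(\{D\}\cup\{(D-\ell\lambda_{m_t})_+:\ i\le t\le k,\ j\in E_t\}\big).$$
Backward induction in (5), starting from $h_m(o)\ge0$, gives for $i\le k+1$ and $j\in[d]$
$$h_m(i,\mathrm{ok})\ge\psi_i(m),\qquad h_m(i,\mathrm{fail})\ge\psi_i(m)+D,$$
$$h_m(i,j)\ge\psi_i(m)+\mathbb E[X_{ij}\,|\,m_i=m].$$
The first two bounds, and the third at $i=k+1$, follow along deterministic paths. For the third at $i\le k$, not executing is covered by $X_{i+1,j}\ge X_{ij}$. Executing is covered by
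$$\lambda\log(1-e^{-\ell}+e^{-\ell}e^{D/\lambda})\ge(D-\ell\lambda)_+.$$
Jensen's inequality at the hub now gives
$$Lc\ge\mathbb E\Big[\frac R2\sum_{t=1}^k\lambda_{m_t}+\frac1d\sum_{j=1}^dX_{1j}\Big].$$
On each path of the clock, consider the sets $E_t$ with $\lambda_{m_t}\ge D/(2\ell)$. If they cover $[d]$, the first term is at least $RD\cdot\mathrm{OPT}/(4\ell)$. Otherwise some $X_{1j}\ge D/2$, and the second term is at least $D/(2d)\ge RDk/(2\ell)$. Hence $Lc\ge RD\cdot\mathrm{OPT}/(4\ell)$. ∎

**Theorem 4.7.** Take $d=k=1$ and $\ell\ge\max\{R,(2R+2)/\delta\}$. Lemmas 3.2 and H.1 give $g_N^*\le\delta$. Choose $D$ so large that $\ell\le LR/2$ and $D/L\ge1-\delta$.

A deterministic policy that waits at the hub has a loop of cost $1$ and probability at least $e^{-R}$. Every other deterministic policy has a cycle of length $L$, cost $D$ and probability at least $(1-\zeta)^Le^{-\ell}\ge e^{-LR}$. By (3), $J^*\ge1-\delta$. ∎

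**Theorem 4.9.** Take $D=1$ and $e^{-\ell}=2^{-b}$ with $b=2dk\lceil R\rceil$. Let $\zeta$ be a power of $1/2$ that meets both requirements and has polynomially many bits. The MDP can then be built in polynomial time.

By Theorem 4.5 and Lemma H.1, a constant-factor approximation of $\lim_Ng_N^*$ gives a constant-factor approximation of $\mathrm{OPT}$. Approximating the optimal value of set cover within any constant factor is NP-hard [7]. ∎

## I Proof of Theorem 4.8

**Parameters.** Let $\xi=e^{-2R-1}$ and $f(\lambda)=\lambda\log(1-\xi+\xi e^{1/\lambda})\in(0,1)$. The quantity $-f'(\lambda)$ is the divergence of the exponentially tilted coin from $\mathrm{Bernoulli}(\xi)$. It decreases strictly from $2R+1$ to $0$ on $(0,\infty)$. Hence
$$u_1(\lambda)=\lambda R+f(\lambda),\qquad u_2(\lambda)=\lambda R+\tfrac12f(\lambda)+\tfrac12b$$
are strictly convex, with minimizers $\lambda_1>\lambda_2>0$ that do not depend on $b$. Choose $b$ so that both have the same minimum $u_*$.

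Since $u_1-u_2=(f-b)/2$ and the minimizers are distinct, $f(\lambda_1)<b<f(\lambda_2)$. Set
$$\eta=\tfrac12(f(\lambda_2)-b)>0,\qquad g_*=u_*+\eta/2,\qquad u=\min\{u_1,u_2\}.$$

**The MDP.** The states are $(z,y)\in\{0,1\}^2$. The next $z$ is always a fair coin, independent of the next $y$.

- The *risky* action costs $y+\eta z$ and draws the next $y$ from $\mathrm{Bernoulli}(\xi)$.
- If $z=1$, the *safe* action costs $y+\eta+b$ and sets the next $y$ to $0$. If $z=0$, both actions are risky.

Assumption 2.2 holds with $\tau=2$ and $p=\xi/4$. The costs lie in $[0,2]$. Halving all costs, temperatures and certificates brings the costs into $[0,1]$ without affecting the claims.

Let $h_{\kappa,\alpha}(z,y)=y+\kappa+\alpha(z-\frac12)$. A direct computation gives $T_\lambda h_{\kappa,\alpha}=h_{\kappa',a(\lambda)}$, where
$$a(\lambda)=\eta-(f(\lambda)-b)_+,\qquad\kappa'=\kappa+\frac\eta2+u(\lambda)+\lambda\log\cosh\frac{\alpha}{2\lambda}. \tag{11}$$
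In particular, $a(\lambda_1)=\eta$ and $a(\lambda_2)=-\eta$.

**Part 1.** Let $h_1=h_{0,\eta}$ and $h_2=h_{0,-\eta}$. Their average is $h_{0,0}$, and (11) gives
$$T_{\lambda_i}h_{0,0}=h_i+g_*,\qquad i=1,2. \tag{12}$$
This is a certificate of level $g_*$ for the fair coin clock on $\{\lambda_1,\lambda_2\}$.

Conversely, $T_\lambda0=h_{\kappa,\eta}$ for some $\kappa\ge0$. The family $h_{\kappa,\alpha}$ is closed under convex combinations, and (11) gives $\kappa'\ge\kappa+g_*$. So for $n\ge1$, every element of $\mathcal H_n$ has this form with $\kappa\ge(n-1)g_*$. Lemma 4.2 with $\mu$ uniform gives $g_\infty\ge g_*$. Hence $g_\infty=g_*$.

**Part 2.** Define
$$\Phi(\lambda,\lambda')=\frac{u(\lambda)+u(\lambda')}2-u_*+\lambda\log\cosh\frac{a(\lambda')}{2\lambda}\ \ge0,\qquad\delta=\inf\Phi .$$
Suppose that $\Phi\to0$ along a sequence. Then $u(\lambda)$ and $u(\lambda')$ tend to $u_*$. By strict convexity of $u_1$ and $u_2$, a subsequence converges to a point of $\{\lambda_1,\lambda_2\}^2$. The last term of $\Phi$ is positive at all four such points, which is a contradiction. Thus $\delta>0$.

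Now apply any $n$ operators $T_\lambda$ successively to $h_{0,0}$. Summing (11) over consecutive pairs of temperatures shows that the result has $\kappa\ge ng_*+(n-1)\delta$. For a deterministic clock with a certificate of level $c$, iterating (5) bounds the corresponding composition above by $nc+\mathcal O(1)$. Hence $c\ge g_*+\delta$.

**Part 3.** The bound $g_\infty-g_N^*=\mathcal O(\log N/N)$ is Theorem 4.5. For the reverse bound, let $\bar z$ and $\bar y$ be the coordinate averages of $x$, and set
$$V(x)=\min_i\langle\mu_x,h_i\rangle=\bar y-\eta|\bar z-\tfrac12| .$$
At $x$, take a minimizing index $i$, and let each copy use an action attaining $T_{\lambda_i}h_{0,0}$. Apply (6) with $F=NV$ and $\lambda=\lambda_i$. Under the nominal kernel, the next $y$-coordinates are independent of the next $z$-coordinates, so the exponential moment factorizes. Using (12), we obtain
$$\mathcal B_NV(x)\le V(x)+g_*+\frac{\lambda_i}N\log\mathbb E\,e^{-(\eta/\lambda_i)|Z-N/2|},\qquad Z\sim\mathrm{Binomial}(N,\tfrac12).$$
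Every value of $Z$ has probability at most $N^{-1/2}$. The expectation is therefore at most $2N^{-1/2}/(1-e^{-\eta/\lambda_1})$. By (1),
$$g_N^*\le g_\infty-\frac{\lambda_2\log N}{2N}+\mathcal O(1/N).$$
∎
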